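\documentclass[10pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Pro{\mathbb{P}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}

\numberwithin{equation}{section}

\begin{document}
\title[The smallest distance between random points in $l_p^n$-balls]{Large deviations for the smallest distance between many random points in $l_p^n$-balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\leq p<2$ and choose $k$ independent points uniformly in the $l_p^n$-ball, or on its boundary according to the cone measure. For $2\leq k\leq e^{o(n)}$, we find the logarithmic asymptotics of the probability that all their Euclidean distances exceed the typical distance by a fixed factor. The answer is the value of a packing problem, and the rate per point is a staircase in $\log k/\log n$: for $n^m\ll k\ll n^{m+1}$ it is proportional to $\min_{j\in\N}(m+j)/j^{p/2}$. In this range, conditionally on the event, almost every point has exactly $m+j$ large coordinates of asymptotically equal modulus, where $j$ is a minimiser. We also give the exact constant for superpolynomial $k$, prove that a limit exists in every critical window, and locate the first transition at $k\sim2n$. Finally, in a typical sample of $\exp(\alpha n^{p/2})$ points, the size of the largest such separated subset has the order of an integer power of $n$, for all $\alpha$ outside a discrete set.
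\end{abstract}
\maketitle

\section{Introduction, notation and results.}
\label{section1}

A recurring theme in Asymptotic Geometric Analysis is that random points in a high-dimensional convex body typically reveal very little about its shape. Their norms are almost equal, their directions are almost orthogonal, and so they lie close to the vertices of a regular simplex. The shape becomes visible in rare events. For this reason large deviation principles (LDPs) have been studied intensively, above all for $l_p^n$-balls; see the survey \cite{P}.

The distance between two random points of a Euclidean ball was studied by Hammersley \cite{H} and Lord \cite{L}. Alonso-Guti\'errez, Mart\'in Go\~ni and Prochno \cite{AMP} recently proved a central limit theorem and an LDP for this distance in every $l_p^n$-ball. When $p<2$ the speed is $n^{p/2}$, as in the LDP of Kabluchko, Prochno and Th\"ale \cite{KPT} for the norm of one point. The rate function, however, contains an additional factor $2^{1-p}$. This factor expresses a cooperation between the two points: the cheapest way to separate them is to give them large entries of opposite signs in the same coordinate.

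Here we ask how $k$ points cooperate. \emph{How likely is it that they are all unusually far from each other, and what do they look like when this happens?} For a growing number of points, the typical extreme distances have been studied on the sphere by Cai, Fan and Jiang \cite{CFJ} and for independent coordinates by Heiny and Kleemann \cite{HK}. We know of no earlier work on the rare event above. It turns out that its probability goes through infinitely many phase transitions, one at each integer power of the dimension.

For $1\leq p\leq\infty$, let $B_p^n:=\{x\in\R^n:\Vert x\Vert_p\leq1\}$. In all that follows, $X_1,X_2,\ldots$ are independent and either all uniformly distributed in $B_p^n$, or all distributed on $\partial B_p^n$ according to the cone probability measure. The parameter $p$ is fixed, while the number $k$ of points may depend on $n$. We put
\[
\xi_i:=n^{1/p-1/2}X_i,\qquad
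\Delta_{n,k}:=\min_{1\leq i<j\leq k}\Vert\xi_i-\xi_j\Vert_2 .
\]
For $p<\infty$, the distance $\Vert\xi_1-\xi_2\Vert_2$ converges in probability to
\[
c_p:=\left(2p^{2/p}\,\frac{\Gamma(3/p)}{\Gamma(1/p)}\right)^{1/2}.
\]
For $1\leq p<2$ and $z\geq c_p$, we write
\[
h(z):=\left(\frac{z^2-c_p^2}{2}\right)^{1/2},\qquad I_p(z):=\frac{h(z)^p}{p}.
\]

\subsection{Large deviation principles}

For $1\leq p<2$ and an integer $m\geq0$, define
\begin{equation}
\kappa_m:=\min_{j\in\N}\frac{m+j}{j^{p/2}},
\label{EqKappa}
\end{equation}
where $\N=\{1,2,\ldots\}$, and let $J_m$ be the set of minimisers. Then $1=\kappa_0<\kappa_1<\cdots$. The first theorem shows that these numbers are the steps of a staircase. The notation $a_n\ll b_n$ means $a_n/b_n\to0$.

\begin{theorem}
\label{ThmStaircase}
Let $1\leq p<2$ and $z>c_p$.
\begin{itemize}
\item[(i)] If $n^m\ll k\ll n^{m+1}$ for a fixed integer $m\geq0$, then
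\[
\lim_{n\to\infty}\frac1{k\,n^{p/2}}\log\Pro(\Delta_{n,k}\geq z)=-\kappa_mI_p(z).
\]
\item[(ii)] If $\log n\ll\log k\ll n$ and $m_n:=\log k/\log(n/\log k)$, then
\[
\lim_{n\to\infty}\frac1{k\,n^{p/2}m_n^{1-p/2}}\log\Pro(\Delta_{n,k}\geq z)=-\gamma_pI_p(z),
\]
where $\gamma_p:=(p/2)^{-p/2}(1-p/2)^{p/2-1}$.
\end{itemize}
\end{theorem}

For the cross-polytope, that is, for $p=1$, we have $\kappa_m=2\sqrt m$ when $m\geq1$. The steps are then $1,\,2,\,2\sqrt2,\,2\sqrt3,\ldots$

\medskip

The next theorem describes the passage from one step to the following one.

\begin{theorem}
\label{ThmWindows}
Let $1\leq p<2$ and $m\in\N$. There is a convex function $F_m$ on $(0,\infty)$, depending only on $p$ and $m$, such that if $k/\binom nm\to\beta\in(0,\infty)$ and $z>c_p$, then
\[
\lim_{n\to\infty}\frac1{k\,n^{p/2}}\log\Pro(\Delta_{n,k}\geq z)=-\frac{F_m(\beta)}{\beta}\,I_p(z).
\]
It has the following properties.
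\begin{itemize}
\item[(i)] The ratio $F_m(\beta)/\beta$ is continuous and non-decreasing. It equals $\kappa_{m-1}$ for all small $\beta$ and tends to $\kappa_m$ as $\beta\to\infty$.
\item[(ii)] If $2^{p/2}<1+1/m$, then $F_m(\beta)=\kappa_{m-1}\beta$ if and only if $\beta\leq2^m$.
\item[(iii)] If $p=1$, then $F_1(\beta)=\max\{\beta,2\beta-2\}$.
\end{itemize}
\end{theorem}

The condition in (ii) always holds for $m=1$, so the first transition begins at $k\sim2n$ for every $1\leq p<2$. For $p=1$, the second one begins at $k\sim2n^2$.

\medskip

Both theorems come from a formula that is valid for any subexponential number of points. We call a finite set $V\subset\R^n$ \emph{separated} if $\Vert v-v'\Vert_2\geq\sqrt2$ for all distinct $v,v'\in V$, and we define
\[
E_p(n,k):=\min\Big\{\sum_{v\in V}\Vert v\Vert_p^p:\ V\subset\R^n\text{ separated},\ |V|=k\Big\}.
\]

\begin{theorem}
\label{ThmGeneral}
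Let $1\leq p<2$, $k\geq2$ and $\log k\ll n$. Then, for every $z>c_p$,
\[
\lim_{n\to\infty}\frac1{n^{p/2}E_p(n,k)}\log\Pro(\Delta_{n,k}\geq z)=-I_p(z).
\]
\end{theorem}

Since $I_p$ increases continuously and strictly from $0$ to $\infty$, this says that $\max\{\Delta_{n,k},c_p\}$ satisfies an LDP on $[c_p,\infty)$ with speed $n^{p/2}E_p(n,k)$ and good rate function $I_p$. The case $k=2$ is the upper tail found in \cite{AMP}. For fixed $k\geq3$, and for the values of $F_m$ not given above, the constants are determined by the packing problem, but we do not obtain closed expressions for them.

\subsection{Conditional and typical configurations}

Let $\F_m^n$ be the set of vectors in $\R^n$ that have, for some $j\in J_m$, exactly $m+j$ non-zero coordinates, all of modulus $j^{-1/2}$. These vectors describe the points when the rare event occurs.

\begin{theorem}
\label{ThmConditional}
Let $1\leq p<2$, $z>c_p$ and $\eta>0$, and let $n^m\ll k\ll n^{m+1}$ for a fixed integer $m\geq0$. Conditionally on $\Delta_{n,k}\geq z$, with probability tending to $1$, all but at most $\eta k$ of the indices $i\leq k$ satisfy
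\[
\min_{f\in\F_m^n}\Vert\xi_i-h(z)f\Vert_\infty\leq\eta .
\]
\end{theorem}

Thus the familiar picture of one big jump per point is correct for $m=0$ and fails on every later step. In the cross-polytope, almost every point makes exactly $2m$ jumps of the same height when $m\geq1$. The reason is that, among $k\gg n^m$ points, large groups must nearly agree in their $m$ largest coordinates. These coordinates have to be paid for, but they do not separate the members of a group. That task falls to $j$ further coordinates, which leads to \eqref{EqKappa}.

\medskip

The staircase is also visible without conditioning, in a sufficiently large sample. Let $S_{n,N}(z)$ be the largest number of points among $\xi_1,\ldots,\xi_N$ whose mutual Euclidean distances are all at least $z$, and put $\kappa_{-1}:=0$.

\begin{theorem}
\label{ThmSample}
Let $1\leq p<2$, $z>c_p$ and $n^{-p/2}\log N\to\alpha\in(0,\infty)$. If
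\[
\kappa_{m-1}I_p(z)<\alpha<\kappa_mI_p(z)
\]
for an integer $m\geq0$, then there are $c,C>0$, depending only on $p,z,\alpha$, such that
\[
\lim_{n\to\infty}\Pro\big(c\,n^m\leq S_{n,N}(z)\leq C\,n^m\big)=1 .
\]
Moreover, for every $\alpha\in(0,\infty)$, the Euclidean diameter of $\{\xi_1,\ldots,\xi_N\}$ converges in probability to $(c_p^2+4(p\alpha)^{2/p})^{1/2}$.
\end{theorem}

\medskip

Section~\ref{section2} gathers the tools we need. Section~\ref{section3} relates the theorems to earlier work and shows that there is no staircase for $p\geq2$. In Section~\ref{section4} we analyse $E_p(n,k)$. Theorems~\ref{ThmStaircase}--\ref{ThmGeneral} are proved in Section~\ref{section5}, and Theorems~\ref{ThmConditional} and~\ref{ThmSample} in Section~\ref{section6}.

\section{Notation and preliminaries}
\label{section2}

\subsection{General notation}

We write $|V|$ for the cardinality of a set, $x_+:=\max\{x,0\}$, and $e_1,\ldots,e_n$ for the canonical basis. The relations $a_n\sim b_n$ and $a_n\asymp b_n$ mean, respectively, that $a_n/b_n\to1$ and that $a_n/b_n$ stays between two positive constants. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Except in Section~\ref{section3}, we assume that $1\leq p<2$.

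The \emph{cost} of a vector $v$ is $\Vert v\Vert_p^p$, and the cost of a finite set is the sum of the costs of its elements. We denote by $\tau_m(v)$ the Euclidean norm of what remains of $v$ after deleting $m$ coordinates of largest modulus.

\subsection{Probabilistic aspects of \texorpdfstring{$l_p^n$}{lpn}-balls}

Let $g$ be a random variable with density proportional to $e^{-|x|^p/p}$. With this normalisation, $\E|g|^p=1$ and $\E g^2=c_p^2/2$. Let $G_1,G_2,\ldots$ be independent vectors in $\R^n$ whose coordinates are independent copies of $g$. In the case of the ball, let $U_1,U_2,\ldots$ be independent, uniform on $[0,1]$ and independent of the $G_i$. In the case of the boundary, let $U_i:=1$. By the representation of Schechtman and Zinn \cite{SZ}, we may assume that
\begin{equation}
\xi_i=\varrho_i\frac{G_i}{\sqrt n},\qquad\text{where}\quad
\varrho_i:=U_i^{1/n}\frac{n^{1/p}}{\Vert G_i\Vert_p}.
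\label{EqSZ}
\end{equation}

The following bound for translates is known (see \cite{ADH}). We include the short argument.

\begin{lemma}[Shift inequality]
\label{LemShift}
Let the coordinates of $G\in\R^d$ be independent copies of $g$. For every Borel set $B=-B\subset\R^d$ and every $a\in\R^d$,
\[
\Pro(G\in a+B)\geq e^{-\Vert a\Vert_p^p/p}\,\Pro(G\in B).
\]
\end{lemma}

\begin{proof}
For real $x,y$ we have $\frac12(|x+y|^p+|x-y|^p)\leq(x^2+y^2)^{p/2}\leq|x|^p+|y|^p$. Hence the density $f$ of $G$ satisfies
\[
\tfrac12\big(f(a+x)+f(a-x)\big)\geq\sqrt{f(a+x)f(a-x)}\geq e^{-\Vert a\Vert_p^p/p}f(x).
\]
Integrate over $x\in B$.
\end{proof}

\subsection{Large deviations}

For each $\eps>0$ there is $c>0$ such that, for all large $n$,
\begin{gather}
\Pro(|\varrho_i-1|>\eps)\leq e^{-cn},\label{EqRho}\\
\sup_{a\in\R^n}\Pro\big(\Vert G_1-G_2-a\Vert_2^2<(c_p^2-\eps)n\big)\leq e^{-cn}.\label{EqLowerTail}
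\end{gather}
The first bound follows from Cram\'er's theorem for $|g|^p$ and from $\Pro(U_i^{1/n}\leq t)\leq t^n$. In the second one the supremum is attained at $a=0$ by Anderson's inequality \cite{A}, because $G_1-G_2$ has an even log-concave density. For $a=0$ it is Chernoff's bound for the lower tail of a sum of i.i.d.\ non-negative variables with mean $c_p^2$.

We also use Hoeffding's inequality: a sum of $n$ independent variables, each with values in an interval of length $\ell$, exceeds its mean by $\eps n$ with probability at most $e^{-2\eps^2n/\ell^2}$.

\subsection{Packings}

We need one classical fact from geometry \cite{B} and one from combinatorics \cite{R}.

\begin{lemma}[Blichfeldt]
\label{LemBlichfeldt}
If $V\subset\R^n$ is separated and $x\in\R^n$, then
\[
\sum_{v\in V}\big(1-\Vert v-x\Vert_2^2\big)_+\leq1 .
\]
\end{lemma}

\begin{proof}
If $v_1,\ldots,v_l$ are the points that give a positive term, then
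\[
l(l-1)\leq\sum_{i<j}\Vert v_i-v_j\Vert_2^2\leq l\sum_{i=1}^l\Vert v_i-x\Vert_2^2 .\qedhere
\]
\end{proof}

An \emph{$(n,d,m)$-packing} is a family of $d$-element subsets of an $n$-element set, called blocks, any two of which share at most $m-1$ elements. It has at most $\binom nm/\binom dm$ blocks.

\begin{lemma}[R\"odl]
\label{LemRodl}
For fixed $d>m\geq1$ and $n\to\infty$, there are $(n,d,m)$-packings with $(1-o(1))\binom nm/\binom dm$ blocks.
\end{lemma}

\section{Previous results and comparison}
\label{section3}

Let $1\leq p<2$. If $\{v,v'\}$ is separated, then
\[
\Vert v\Vert_p^p+\Vert v'\Vert_p^p\geq2^{1-p}\Vert v-v'\Vert_p^p\geq2^{1-p/2},
\]
with equality for $\pm e_1/\sqrt2$. So $E_p(n,2)=2^{1-p/2}$, and Theorem~\ref{ThmGeneral} gives the rate $\frac{2^{1-p}}p(z^2-c_p^2)^{p/2}$ at speed $n^{p/2}$, in agreement with \cite{AMP}. For fixed $k$, the squared distances between the $G_i$ form a sum of $n$ i.i.d.\ stretched-exponential vectors of fixed dimension. That case of Theorem~\ref{ThmGeneral} is close to the few-big-jumps principle of Gantert, Prochno and Tuchel \cite{GPT}. The transitions in Theorem~\ref{ThmStaircase} lie outside this setting, since they are caused by a shortage of coordinates.

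The quantity $E_p(n,k)$ is related to the entropy numbers of the embedding of $l_p^n$ into $l_2^n$, whose order was found by Sch\"utt \cite{S}; see also K\"uhn \cite{K}. From that theory we borrow the use of sparse approximation for one bound and of constant-weight codes for the other. Estimates up to constants cannot detect the steps $\kappa_m$, so here the two bounds have to match exactly.

By the LDP for the norm in \cite{KPT}, $I_p(z)$ is the rate of the event $\sqrt2\Vert\xi_1\Vert_2\geq z$. Thus, on the first step, separating the points costs just as much as making each of them long enough. For $p>2$ this remains true for every subexponential $k$, as we now show. For $p=2$ and $z>c_2=\sqrt2$, Lemma~\ref{LemBlichfeldt} shows that the event $\Delta_{n,k}\geq z$ is empty once $k$ is large.

\begin{proposition}
Let $2<p\leq\infty$ and $0<\eps<z$. If $k\to\infty$ and $\log k\ll n$, then for all large $n$,
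\[
\tfrac12\,\Pro\big(\sqrt2\Vert\xi_1\Vert_2\geq z+\eps\big)^k
\leq\Pro(\Delta_{n,k}\geq z)
\leq2^k\,\Pro\big(\sqrt2\Vert\xi_1\Vert_2\geq z-\eps\big)^{k-z/\eps}.
\]
\end{proposition}

\begin{proof}
If $\Delta_{n,k}\geq z$, the points $\sqrt2\xi_i/z$ are separated. By Lemma~\ref{LemBlichfeldt}, at most $z/\eps$ of them have norm less than $1-\eps/z$. A union bound over the set of the remaining indices gives the upper estimate.

For the lower estimate, note that $\Vert\xi_i\Vert_2\leq1$. Fix $T>1$ and let $b_i$ be obtained from $\xi_i$ by replacing the coordinates of modulus greater than $T/\sqrt n$ with zero. Then $\Vert\xi_i-b_i\Vert_2^2\leq T^{2-p}$, which is read as $0$ if $p=\infty$. For a large constant $T$, it follows that $|\langle\xi_i,\xi_j\rangle-\langle b_i,b_j\rangle|\leq\eps z/2$. Given the moduli of all coordinates, their signs are independent and symmetric. By Hoeffding's inequality, with conditional probability at least $1-k^2e^{-cn}\geq1/2$, we have $\langle\xi_i,\xi_j\rangle\geq-\eps z$ for all $i\neq j$. If moreover $\sqrt2\Vert\xi_i\Vert_2\geq z+\eps$ for all $i$, then $\Delta_{n,k}^2\geq(z+\eps)^2-2\eps z\geq z^2$.
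\end{proof}

\section{The packing problem}
\label{section4}

This section is deterministic. We first bound $E_p(n,k)$ from below, then construct matching configurations, and finally treat the critical windows.

Throughout, $M:=\max\{m,1\}$. The function $x\mapsto(m+x)x^{-p/2}$ decreases up to $x=pm/(2-p)\geq m$ and increases afterwards. Therefore $J_m$ has at most two elements, and they lie in $[M,CM]$ with $C$ depending only on $p$. Evaluating the function at $M$ and near its minimum gives
\begin{equation}
\kappa_m\leq2M^{1-p/2},\qquad\kappa_m\sim\gamma_pm^{1-p/2}\quad(m\to\infty).
\label{EqKappaBounds}
\end{equation}
Every element of $\F_m^n$ has cost $\kappa_m$ and Euclidean norm at most $\sqrt2$.

\subsection{Lower bounds}

The first part of the next lemma is the sharp form of Stechkin's inequality. Its proof follows the convexity argument of \cite[Theorem 2.5]{FR}.

\begin{lemma}
\label{LemStechkin}
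For every $m\geq0$ and $v\in\R^n$, we have $\Vert v\Vert_p^p\geq\kappa_m\tau_m(v)^p$. Moreover, given $m$ and $\eta>0$, there is $\eps>0$, independent of $n$, such that any $v$ with $\tau_m(v)\geq1-\eps$ and $\Vert v\Vert_p^p\leq\kappa_m+\eps$ is within Euclidean distance $\eta$ of $\F_m^n$.
\end{lemma}

\begin{proof}
Let $x=(x_1,x_2,\ldots)$ consist of the numbers $|v_l|^p$ in non-increasing order, followed by zeros. Put $f_w:=w^{-1}\mathbf 1_{\{1,\ldots,w\}}$ and $\lambda_w:=w(x_w-x_{w+1})\geq0$. Then $x=\sum_w\lambda_wf_w$ and $\sum_w\lambda_w=\Vert v\Vert_p^p$. For the seminorm $\Phi(y):=(\sum_{l>m}|y_l|^{2/p})^{p/2}$, we get
\begin{equation}
\tau_m(v)^p=\Phi(x)\leq\sum_w\lambda_w\Phi(f_w)
=\sum_w\lambda_w\frac{(w-m)_+^{p/2}}{w}\leq\frac{\Vert v\Vert_p^p}{\kappa_m}.
\label{EqStechkin}
\end{equation}

For the second claim, take any sequence of vectors, in arbitrary dimensions, that satisfy the hypotheses with $\eps\to0$. Both ends of \eqref{EqStechkin} then tend to $1$. Since $\Phi(f_w)\to0$ as $w\to\infty$, the supremum of $\Phi(f_w)$ over $w\notin m+J_m$ is strictly less than $1/\kappa_m$. Hence $\sum_{w\notin m+J_m}\lambda_w\to0$. Along a subsequence, $x$ converges in $l_1$ to a combination $\sum_{w\in m+J_m}\lambda_wf_w$ of total weight $\kappa_m$, for which the triangle inequality in \eqref{EqStechkin} is an equality.

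The norm of $l_{2/p}$ is strictly convex, and the restrictions of these $f_w$ to $\{l>m\}$ are not proportional. So only one weight is non-zero, and the limit is $j^{-p/2}\mathbf 1_{\{1,\ldots,m+j\}}$ for some $j\in J_m$. Finally, $|a-b|^p\leq|a^p-b^p|$ for $a,b\geq0$, and $\Vert\cdot\Vert_2\leq\Vert\cdot\Vert_p$. Thus the Euclidean distance from $v$ to $\F_m^n$ tends to zero along the subsequence, which proves the claim.
\end{proof}

\begin{lemma}
\label{LemCounting}
For $K>0$ and $\eps\in(0,1)$, there is $C=C(p,K,\eps)$ with the following property. If $0\leq m\leq n$, then a separated set in $\R^n$ contains at most $C^M\binom nm$ points $v$ such that
\[
\Vert v\Vert_p^p\leq KM^{1-p/2}\qquad\text{and}\qquad\tau_m(v)\leq1-\eps .
\]
\end{lemma}

\begin{proof}
Given such a point $v$, round its $m$ largest coordinates towards zero to multiples of $\eps/(2\sqrt M)$, and replace the others with zero. The resulting vector $x$ satisfies $\Vert v-x\Vert_2\leq1-\eps/2$. By Lemma~\ref{LemBlichfeldt}, each $x$ arises from at most $2/\eps$ points $v$.

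By H\"older's inequality, $\Vert x\Vert_1\leq M^{1-1/p}\Vert v\Vert_p\leq K^{1/p}\sqrt M$. So $x$ is determined by a set of $m$ coordinates and a vector in $\Z^m$ of $l_1$-norm at most $L:=\lfloor2K^{1/p}M/\eps\rfloor$. There are at most $2^m\binom{m+L}{m}\leq2^{2m+L}$ such vectors.
\end{proof}

Take $K=2$. By \eqref{EqKappaBounds} and Lemma~\ref{LemStechkin}, every point not counted in Lemma~\ref{LemCounting} has cost at least $(1-\eps)^p\kappa_m$. Hence, for $0\leq m\leq n$,
\begin{equation}
E_p(n,k)\geq(1-\eps)^p\,\kappa_m\left(k-C_\eps^M\binom nm\right),
\label{EqELower}
\end{equation}
where $C_\eps$ depends only on $p$ and $\eps$. We also need the structure of sets that come close to this bound.

\begin{lemma}
\label{LemStability}
Given $m\geq0$ and $\eta>0$, there is $\delta>0$ such that the following holds for all $n\geq m$. If $V\subset\R^n$ is separated, $|V|\geq n^m/\delta$, and the cost of $V$ is at most $(\kappa_m+\delta)|V|$, then all but at most $\eta|V|$ points of $V$ are within Euclidean distance $\eta$ of $\F_m^n$.
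\end{lemma}

\begin{proof}
Let $\eps_0\in(0,1)$ be provided by Lemma~\ref{LemStechkin}, and let $0<\eps<\eps_0$. Let $V_1$ consist of the points of cost greater than $\kappa_m+\eps_0$, and let $V_0$ consist of the other points with $\tau_m(v)<1-\eps$. Lemma~\ref{LemCounting} gives $|V_0|\leq C\delta|V|$, with $C$ independent of $\delta$. The points outside $V_0\cup V_1$ are within distance $\eta$ of $\F_m^n$ and have cost at least $(1-2\eps)\kappa_m$. Therefore
\[
\delta|V|\geq\sum_{v\in V}\big(\Vert v\Vert_p^p-\kappa_m\big)\geq\eps_0|V_1|-\kappa_m|V_0|-2\eps\kappa_m|V| .
\]
Choosing first $\eps$ and then $\delta$ small enough, we get $|V_0|+|V_1|\leq\eta|V|$.
\end{proof}

\subsection{Constructions}

Put $w_m:=m+\min J_m$ and
\[
Q(n,m):=4^{-w_m}\binom n{m+1}.
\]

\begin{lemma}
\label{LemCodes}
Suppose that $1\leq k\leq Q(n,m)$. Then:
\begin{itemize}
\item[(a)] $\F_m^n$ contains a separated set of $k$ points, so that $E_p(n,k)\leq\kappa_mk$;
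\item[(b)] $0\leq E_p(n,k)-E_p(n,k-l)\leq4\kappa_ml$ for $0\leq l\leq k$;
\item[(c)] every point of a set attaining $E_p(n,k)$ has cost at most $4\kappa_m$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $w=w_m=m+j$, and note that $Q(n,m)\geq1$ forces $w\leq n$. Take a maximal family of $w$-element subsets of $\{1,\ldots,n\}$, any two of which share at most $m$ elements. A given subset shares more than $m$ elements with at most
\[
\binom w{m+1}\binom{n-m-1}{w-m-1}=\binom nw\binom w{m+1}^2\binom n{m+1}^{-1}
\]
subsets of size $w$. By maximality, the family has at least $Q(n,m)$ members. Their indicator vectors, multiplied by $j^{-1/2}$, are separated. This proves (a).

Now multiply $k$ of these vectors by $2$. Their mutual distances become at least $2\sqrt2$, so a point of $\R^n$ is at distance less than $\sqrt2$ from at most one of them. Consequently, any separated set with fewer than $k$ points can be enlarged by a point of cost $2^p\kappa_m\leq4\kappa_m$. Repeating this gives the upper bound in (b), and the lower bound is clear. Removing a point from a minimiser and enlarging the set again gives (c).
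\end{proof}

\begin{proposition}
\label{PropSteps}
If $n^m\ll k\ll n^{m+1}$ with $m\geq0$ fixed, then $E_p(n,k)\sim\kappa_mk$. If $\log n\ll\log k\ll n$, then $E_p(n,k)\sim\gamma_pm_n^{1-p/2}k$, and there are integers $m\sim m_n$ with $k\leq Q(n,m)$ for all large $n$.
\end{proposition}

\begin{proof}
The first statement follows from \eqref{EqELower} and Lemma~\ref{LemCodes}(a). In the second case, $1\ll m_n\ll n$ and $\log(n/m_n)\sim\log(n/\log k)\to\infty$. Hence, if $m\sim tm_n$ for a fixed $t>0$,
\[
\log\left(C_\eps^M\binom nm\right)\sim\log Q(n,m)\sim m\log\frac nm\sim t\log k .
\]
Use \eqref{EqELower} with $t<1$ and Lemma~\ref{LemCodes}(a) with $t>1$. Letting $t\to1$ and $\eps\to0$, the asymptotic formula follows from \eqref{EqKappaBounds}. Letting $t$ decrease to $1$ sufficiently slowly with $n$ gives the required integers.
\end{proof}

\subsection{The critical windows}

\begin{proposition}
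\label{PropWindows}
For each $m\in\N$ there is a convex function $F_m$ such that $E_p(n,k)/\binom nm\to F_m(\beta)$ whenever $k/\binom nm\to\beta\in(0,\infty)$. It has properties {\rm(i)--(iii)} of Theorem~\ref{ThmWindows}.
\end{proposition}

\begin{proof}
Let $\underline F(\beta)$ and $\overline F(\beta)$ be the lower and upper limits of $E_p(n,\lfloor\beta\binom nm\rfloor)/\binom nm$. Since $Q(n,m)\gg\binom nm$, Lemma~\ref{LemCodes}(b) shows that both functions are Lipschitz. It also shows that any sequence $k\sim\beta\binom nm$ gives the same lower and upper limits. We claim that
\begin{equation}
\overline F\big(\lambda\beta_1+(1-\lambda)\beta_2\big)\leq\lambda\underline F(\beta_1)+(1-\lambda)\underline F(\beta_2)
\label{EqConvexity}
\end{equation}
for $\beta_1,\beta_2>0$ and $\lambda\in[0,1]$. Taking $\beta_1=\beta_2$ then proves that the limit $F_m$ exists, and the general case proves that it is convex.

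Fix a small $\eps>0$. By Lemmas~\ref{LemCodes}(c) and~\ref{LemCounting}, a minimiser for $E_p(d,\lfloor\beta_r\binom dm\rfloor)$ has only $O(d^{m-1})$ points with $\tau_{m-1}(v)\leq1-\eps$, as $d\to\infty$. Delete these points. For $r=1,2$ and a suitable $d_r>m$, we obtain a separated set $V_r\subset\R^{d_r}$ with
\[
|V_r|\geq(\beta_r-\eps)\binom{d_r}m,\qquad
\sum_{v\in V_r}\Vert v\Vert_p^p\leq\big(\underline F(\beta_r)+\eps\big)\binom{d_r}m,
\]
and with $\tau_{m-1}(v)>1-\eps$ for all $v\in V_r$.

By Lemma~\ref{LemRodl}, we can fix $D$ such that, for $r=1,2$, there is a $(D,d_r,m)$-packing with at least $(1-\eps)\binom Dm/\binom{d_r}m$ blocks. By the same lemma, there is an $(n,D,m)$-packing with $(1-o(1))\binom nm/\binom Dm$ blocks. Replace a proportion $\lambda+o(1)$ of its blocks with copies of the first packing, and the rest with copies of the second. Any two of the resulting blocks share at most $m-1$ elements. On the coordinates of each block of size $d_r$, place a copy of $V_r$.

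If $v$ and $v'$ belong to different copies, their supports share at most $m-1$ coordinates, and so
\[
\Vert v-v'\Vert_2^2\geq\tau_{m-1}(v)^2+\tau_{m-1}(v')^2\geq2(1-\eps)^2 .
\]
Thus the union of all copies, divided by $1-\eps$, is separated. It has at least
\[
\big[(1-\eps)(\lambda\beta_1+(1-\lambda)\beta_2-\eps)-o(1)\big]\binom nm
\]
points, and its cost is at most
\[
(1-\eps)^{-p}\big[\lambda\underline F(\beta_1)+(1-\lambda)\underline F(\beta_2)+\eps+o(1)\big]\binom nm .
\]
Letting $n\to\infty$ and then $\eps\to0$, the continuity of $\overline F$ gives \eqref{EqConvexity}.

\medskip

(i) Applying \eqref{EqELower} and Lemma~\ref{LemCodes}(a) with $m-1$ gives $F_m(\beta)\geq\kappa_{m-1}\beta$, with equality for $\beta\leq4^{-w_{m-1}}$. Applying them with $m$ gives
\[
(1-\eps)^p\kappa_m(\beta-C_\eps^m)\leq F_m(\beta)\leq\kappa_m\beta ,
\]
so $F_m(\beta)/\beta\to\kappa_m$. The ratio is continuous and non-decreasing because $F_m$ is convex and $F_m(0+)=0$.

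\medskip

(ii) The assumption says that $m<(m+1)2^{-p/2}$, so $J_{m-1}=\{1\}$. Then $\F_{m-1}^n$ consists of the $2^m\binom nm$ vectors with $m$ entries equal to $\pm1$ and the others zero. This set is separated, which gives $F_m(\beta)=\kappa_{m-1}\beta$ for $\beta\leq2^m$. Conversely, suppose that $F_m(\beta)=\kappa_{m-1}\beta$ and let $0<\eta<1/2$. By Lemma~\ref{LemStability}, for large $n$ at least $(1-\eta)k$ points of a minimiser are within distance $\eta$ of $\F_{m-1}^n$. No two of them are that close to the same element. Hence $(1-\eta)\beta\leq2^m$, and we let $\eta\to0$.

\medskip

(iii) Let $p=1$. By (ii), we may assume that $\beta>2$. Every $v\in\R^n$ satisfies
\begin{equation}
\sum_{l=1}^n\big(2|v_l|-\Vert v\Vert_2^2\big)_+\geq\min\{1,\Vert v\Vert_2^2\}\,\big(2-\Vert v\Vert_1\big)_+ .
\label{EqGauge}
\end{equation}
Indeed, if $\Vert v\Vert_\infty\geq1$, the largest term on the left is at least $\Vert v\Vert_\infty(2-\Vert v\Vert_1)$. If $\Vert v\Vert_\infty<1$, the sum is at least $\sum_l|v_l|(2|v_l|-\Vert v\Vert_2^2)=\Vert v\Vert_2^2(2-\Vert v\Vert_1)$.

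The left-hand side of \eqref{EqGauge} is the sum of $(1-\Vert v-x\Vert_2^2)_+$ over the $2n$ points $x=\pm e_l$. Applying Lemma~\ref{LemBlichfeldt} at these points and at the origin, we find for any separated $V$ that
\[
\sum_{v\in V}\big(2-\Vert v\Vert_1\big)_+\leq2n+2\sum_{v\in V}\big(1-\Vert v\Vert_2^2\big)_+\leq2n+2 .
\]
So $E_1(n,k)\geq2k-2n-2$. For the reverse bound, choose $d=O(\sqrt n)$ with $\binom d2\geq k$. Take the points $\pm e_l$ with $l>d$, together with $k-2(n-d)$ points $e_l+e_{l'}$ with $l<l'\leq d$. This set is separated and has cost $2k-2n+2d$. Hence $F_1(\beta)=2\beta-2$.
\end{proof}

\section{Large Deviation Principles for \texorpdfstring{$1\leq p<2$}{1 <= p < 2}}
\label{section5}

We split each point into its large and its small coordinates, and show that only the large ones can increase the distances. The speed in Theorem~\ref{ThmGeneral} may be much greater than $n$, so we cannot simply discard the event that the small coordinates of some point behave atypically. Instead, we reveal the points one at a time and charge each atypical point more than it would cost to replace it.

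\subsection{Large and small coordinates}

Let $s=s_n$ satisfy $1\ll s\ll n$, and put $T:=(n/s)^{1/5}$. Thus $T\to\infty$ and $n=T^5s$. Write $G_i=u_i+b_i$, where $u_i$ keeps the coordinates of modulus greater than $T$ and $b_i$ keeps the others. For each fixed $\theta\in(0,1)$,
\begin{equation}
\E e^{\theta\Vert u_i\Vert_p^p/p}
\leq\exp\Big(n\,\E\big[e^{\theta|g|^p/p}\mathbf 1_{\{|g|>T\}}\big]\Big)
\leq\exp\big(CsT^5e^{-cT^p}\big)=e^{o(s)} .
\label{EqMGF}
\end{equation}
Fix $\eps\in(0,1/2)$. We call an index $i$ \emph{good} if
\begin{gather*}
|\varrho_i-1|\leq\eps,\qquad\Vert u_i\Vert_p^p\leq Ts,\qquad\Vert b_i\Vert_2^2\leq(c_p^2/2+\eps)n,\\
\langle b_i,b_j\rangle\geq-\eps n\quad\text{for all }j<i,
\end{gather*}
and \emph{bad} otherwise.

\begin{lemma}
\label{LemGood}
Assume that $\log k=O(s)$. For all large $n$, the following statements hold.
\begin{itemize}
\item[(a)] Conditionally on $(G_j,U_j)_{j<i}$, an index $i\leq k$ is bad with probability at most $e^{-cTs}$, where $c=c(p,\eps)>0$.
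\item[(b)] If $i\neq j$ are good, then, with $C_0$ depending only on $p$,
\[
\Vert\xi_i-\xi_j\Vert_2^2\leq c_p^2+C_0\eps+\tfrac1n\Vert\varrho_iu_i-\varrho_ju_j\Vert_2^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first condition fails with probability at most $e^{-cn}$ by \eqref{EqRho}. The second fails with probability at most $e^{-Ts/(2p)+o(s)}$, by \eqref{EqMGF} with $\theta=1/2$. Since $n/T^4=Ts$, Hoeffding's inequality bounds the failure probabilities of the last two conditions by $e^{-2\eps^2Ts}$ and $ke^{-\eps^2Ts/2}$, whatever the earlier points are. This proves (a).

For good $i\neq j$, we have $\Vert\varrho_ib_i-\varrho_jb_j\Vert_2^2\leq(1+\eps)^2(c_p^2+4\eps)n$. For $q,r\in\{i,j\}$, we also have
\[
|\langle u_q,b_r\rangle|\leq T\Vert u_q\Vert_1\leq T\Vert u_q\Vert_p^p\leq T^2s=o(n).
\]
Inserting $G_i=u_i+b_i$ in \eqref{EqSZ} and expanding the square gives (b).
\end{proof}

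For the opposite direction, let $A$ be the symmetric set of all $x\in\R^n$ such that
\[
\big|n^{-1/p}\Vert x\Vert_p-1\big|\leq\eps,\qquad
\Vert x\Vert_2^2\leq c_p^2n,\qquad
\sum_{l:\,|x_l|>T}x_l^2\leq\eps^2n .
\]
The law of large numbers and Markov's inequality give $\Pro(G_1\in A)\to1$.

\begin{lemma}
\label{LemPlant}
Fix $L>0$. For $i=1,2$, suppose that $U_i\geq1/2$ and $G_i=\sqrt n\,y_i+x_i$, where
\[
x_i\in A,\qquad\Vert y_i\Vert_2\leq L,\qquad n^{p/2}\Vert y_i\Vert_p^p\leq Ls .
\]
If $\Vert x_1-x_2\Vert_2^2\geq(c_p^2-\eps)n$, then
\[
\Vert\xi_1-\xi_2\Vert_2^2\geq c_p^2+\Vert y_1-y_2\Vert_2^2-C_1\eps
\]
for all $n\geq n_0$. Here $C_1$ depends only on $p$ and $L$, and $n_0$ does not depend on the vectors.
\end{lemma}

\begin{proof}
Put $a_i:=\sqrt n\,y_i$. Since $\Vert a_i\Vert_p\leq(Ls)^{1/p}=o(n^{1/p})$, we have $|\varrho_i-1|\leq3\eps$ for large $n$. Also $\Vert G_i\Vert_2\leq(L+c_p)\sqrt n$. Therefore
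\[
\Vert\xi_1-\xi_2\Vert_2^2\geq\tfrac1n\Vert(a_1-a_2)+(x_1-x_2)\Vert_2^2-C\eps .
\]
H\"older's inequality gives $\Vert a_r\Vert_1\leq n(Ls/n)^{1/p}=L^{1/p}nT^{-5/p}$. Splitting the coordinates of $x_q$ at the level $T$, we obtain for $q,r\in\{1,2\}$ that
\[
|\langle x_q,a_r\rangle|\leq T\Vert a_r\Vert_1+\eps\sqrt n\,\Vert a_r\Vert_2\leq o(n)+L\eps n .
\]
The lemma follows by expanding the square.
\end{proof}

\subsection{LDP for the smallest distance}

\begin{proof}[Proof of Theorem~\ref{ThmGeneral}]
Write $h=h(z)$ and take
\[
s:=n^{p/2}E_p(n,k)/k ,
\]
so that the speed is $ks$. It suffices to prove the theorem along subsequences on which $\log k/\log n$ is bounded or tends to infinity.

In the first case, fix an integer $m$ with $k\leq n^m$. At most one point of a separated set has Euclidean norm less than $1/\sqrt2$, so $E_p(n,k)\geq(k-1)2^{-p/2}\geq k/4$. In the second case, take the integers $m\sim m_n$ from Proposition~\ref{PropSteps}. In both cases, for large $n$,
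\begin{equation}
k\leq Q(n,m),\qquad s\asymp\kappa_mn^{p/2},\qquad\log k\ll s\ll n .
\label{EqScales}
\end{equation}
In the second case, the last relation holds because $s\asymp m(n/m)^{p/2}$ and $\log k\sim m\log(n/m)$, with $n/m\to\infty$.

\medskip

\emph{Upper bound.} Let $0<h'<h$, and choose $\eps$ so small that
\begin{equation}
2h^2-C_0\eps\geq2(1+\eps)^2(h')^2 .
\label{EqChoice}
\end{equation}
Define $W_i:=\Vert u_i\Vert_p^p$ if $i$ is good, and $W_i:=\sqrt T\,s$ if $i$ is bad. This is a function of $(G_j,U_j)_{j\leq i}$. By \eqref{EqMGF} and Lemma~\ref{LemGood}(a), for fixed $\theta\in(0,1)$,
\[
\E\big[e^{\theta W_i/p}\,\big|\,(G_j,U_j)_{j<i}\big]\leq e^{o(s)}+e^{\sqrt Ts-cTs}=e^{o(s)},
\]
uniformly in $i\leq k$ and in the earlier points. We multiply these bounds, apply Markov's inequality, and let $\theta\uparrow1$. For every $x>0$, this gives
\begin{equation}
\limsup_{n\to\infty}\frac1{ks}\log\Pro\Big(\sum_{i=1}^kW_i\geq xks\Big)\leq-\frac xp .
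\label{EqWTail}
\end{equation}

For good $i$, put
\begin{equation}
v_i:=\frac{\varrho_iu_i}{(1+\eps)h'\sqrt n},\qquad\text{so that}\qquad
(h')^pn^{p/2}\Vert v_i\Vert_p^p\leq\Vert u_i\Vert_p^p .
\label{EqSpikes}
\end{equation}
Suppose that $\Delta_{n,k}\geq z$. By Lemma~\ref{LemGood}(b) and \eqref{EqChoice}, the points $v_i$ have mutual distances at least $\sqrt2$. If there are $l$ bad indices, then Lemma~\ref{LemCodes}(b) and \eqref{EqScales} yield
\[
\sum_{i=1}^kW_i\geq(h')^pn^{p/2}E_p(n,k-l)+l\sqrt T\,s
\geq(h')^pks+ls(\sqrt T-C)\geq(h')^pks
\]
for large $n$. Apply \eqref{EqWTail} with $x=(h')^p$ and let $h'\uparrow h$.

\medskip

\emph{Lower bound.} There is a separated set $\{v_1,\ldots,v_k\}$ of cost $(1+o(1))E_p(n,k)$ such that $\Vert v_i\Vert_2\leq C$ and $\Vert v_i\Vert_p^p\leq4\kappa_m$ for all $i$. In the first case we take a minimiser and use Lemma~\ref{LemCodes}(c). In the second case we take the set in Lemma~\ref{LemCodes}(a) and use Proposition~\ref{PropSteps}.

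Let $h'>h$ and $y_i:=h'v_i$. By \eqref{EqScales}, these vectors satisfy the bounds of Lemma~\ref{LemPlant} for some fixed $L$. Choose $\eps$ with $2(h')^2-C_1\eps\geq2h^2$, and consider the symmetric set
\[
B:=\big\{(x_1,\ldots,x_k)\in A^k:\ \Vert x_i-x_j\Vert_2^2\geq(c_p^2-\eps)n\text{ for all }i\neq j\big\}.
\]
By \eqref{EqLowerTail} and independence, for large $n$,
\[
\Pro\big((G_1,\ldots,G_k)\in B\big)\geq\Pro(G_1\in A)^{k-2}\big(\Pro(G_1\in A)^2-k^2e^{-cn}\big)\geq2^{-k}.
\]
If $(G_i-\sqrt n\,y_i)_{i\leq k}\in B$ and all $U_i\geq1/2$, then Lemma~\ref{LemPlant} gives $\Delta_{n,k}\geq z$. Lemma~\ref{LemShift}, applied in $\R^{nk}$, now yields
\[
\Pro(\Delta_{n,k}\geq z)\geq4^{-k}\exp\Big(-(1+o(1))\frac{(h')^p}p\,ks\Big).
\]
Since $s\to\infty$, letting $h'\downarrow h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{ThmStaircase} and~\ref{ThmWindows}]
Combine Theorem~\ref{ThmGeneral} with Propositions~\ref{PropSteps} and~\ref{PropWindows}, respectively.
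\end{proof}

\section{Conditional and typical configurations}
\label{section6}

We keep the notation of Section~\ref{section5}.

\begin{proof}[Proof of Theorem~\ref{ThmConditional}]
Let $0<h'<h<h''$, and define $s$, $\eps$, $W_i$ and $v_i$ as in the proof of the upper bound in Theorem~\ref{ThmGeneral}. Comparing \eqref{EqWTail} with that theorem, we get
\[
\Pro\Big(\sum_{i=1}^kW_i<(h'')^pks\ \Big|\ \Delta_{n,k}\geq z\Big)\longrightarrow1 .
\]
Suppose that both events occur. Then there are at most $(h'')^pk/\sqrt T=o(k)$ bad indices. The points $v_i$ with $i$ good therefore form a separated set of size $(1-o(1))k\gg n^m$. By \eqref{EqSpikes} and Proposition~\ref{PropSteps}, its cost is at most
\[
(h''/h')^pE_p(n,k)=(1+o(1))(h''/h')^p\kappa_mk .
\]
Let $\eta'>0$. If $h'$ and $h''$ are close enough to $h$, Lemma~\ref{LemStability} shows that, for all but $(\eta'+o(1))k$ indices, $i$ is good and there is $f_i\in\F_m^n$ with $\Vert v_i-f_i\Vert_2\leq\eta'$.

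For such an index, $\xi_i=(1+\eps)h'v_i+\varrho_ib_i/\sqrt n$, and $h'\leq(1+\eps)h'\leq h$ by \eqref{EqChoice}. As $\Vert f_i\Vert_\infty\leq1$, we obtain
\[
\Vert\xi_i-hf_i\Vert_\infty\leq h\eta'+(h-h')+2T/\sqrt n .
\]
The last term tends to zero because $T\leq n^{1/5}$. It remains to take $\eta'$ and $h-h'$ sufficiently small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSample}]
Now take $s:=n^{p/2}$, so that $\log N\sim\alpha s$. Fix a small $\eps>0$. We use Lemma~\ref{LemGood}(a) with $k=N$, and \eqref{EqMGF} with $\theta$ close to $1$. A union bound shows that, with probability tending to $1$,
\begin{equation}
\text{all }i\leq N\text{ are good}\qquad\text{and}\qquad\max_{i\leq N}\Vert u_i\Vert_p^p\leq(p\alpha+\eps)s .
\label{EqAllGood}
\end{equation}

Since $p\alpha<\kappa_mh^p$, we can choose $h'<h$ and $\eps,\eta>0$ such that \eqref{EqChoice} holds and $(p\alpha+\eps)/(h')^p\leq(1-\eta)^p\kappa_m$. On the event \eqref{EqAllGood}, every vector $v_i$ in \eqref{EqSpikes} has cost at most $(1-\eta)^p\kappa_m$. Lemma~\ref{LemStechkin} then gives $\tau_m(v_i)\leq1-\eta$. If some of the $\xi_i$ have mutual distances at least $z$, the corresponding $v_i$ have mutual distances at least $\sqrt2$, by Lemma~\ref{LemGood}(b). Hence $S_{n,N}(z)\leq Cn^m$ by Lemma~\ref{LemCounting}.

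On the same event, $\Vert\varrho_iu_i\Vert_2\leq(1+\eps)(p\alpha+\eps)^{1/p}\sqrt n$ for all $i$. So Lemma~\ref{LemGood}(b), with $\eps$ arbitrarily small, also gives the upper bound for the diameter.

\medskip

For the lower bounds, fix $0<\alpha'<\alpha$. Let $y_1,\ldots,y_k\in\R^n$ be deterministic vectors of cost at most $p\alpha'$, where $k$ is at most a fixed power of $n$. We claim that, with probability tending to $1$, there are distinct indices $\pi(1),\ldots,\pi(k)\leq N$ such that
\begin{equation}
\Vert\xi_{\pi(i)}-\xi_{\pi(j)}\Vert_2^2\geq c_p^2+\Vert y_i-y_j\Vert_2^2-C_1\eps\qquad\text{for all }i\neq j .
\label{EqEmbedding}
\end{equation}
Choose $k$ disjoint groups of $\lfloor N/k\rfloor$ indices. By Lemma~\ref{LemShift}, an index $q$ of the $i$-th group satisfies $G_q\in\sqrt n\,y_i+A$ and $U_q\geq1/2$ with probability at least $\frac14e^{-\alpha's}$. So, except with probability $k\exp(-\frac14\lfloor N/k\rfloor e^{-\alpha's})\to0$, every group contains such an index $\pi(i)$. Moreover, by \eqref{EqLowerTail}, except with probability $N^2k^2e^{-cn}\to0$,
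\[
\Vert G_q-G_r-\sqrt n(y_i-y_j)\Vert_2^2\geq(c_p^2-\eps)n
\]
for all distinct $q,r\leq N$ and all $i,j\leq k$. Lemma~\ref{LemPlant} now gives \eqref{EqEmbedding}.

For $m=0$, the lower bound $S_{n,N}(z)\geq1$ is trivial. For $m\geq1$, choose $h'>h$ with $\kappa_{m-1}(h')^p<p\alpha$. By Lemma~\ref{LemCodes}(a), $\F_{m-1}^n$ contains a separated set of $k=\lfloor Q(n,m-1)\rfloor\asymp n^m$ points. Multiply it by $h'$ and apply \eqref{EqEmbedding} with $\eps$ small. This gives $S_{n,N}(z)\geq k$ with probability tending to $1$. Finally, applying \eqref{EqEmbedding} to the two vectors $\pm(p\alpha')^{1/p}e_1$, and letting $\eps\downarrow0$ and $\alpha'\uparrow\alpha$, gives the lower bound for the diameter.
\end{proof}

\end{document}
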